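# Convex Sets Hidden from Primitive Directions, with an Application to Convex Integer Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask how large a convex region of better points can be overlooked by a point that is locally optimal along all primitive directions. Let the feasible set consist of the $R$ integer points of a convex set. We prove that the integer points of an overlooked region either lie on a line through the current point or number at most $(\log R)^{2+o(1)}$, uniformly in the dimension. For boxes of side $N$, with the same exception, the maximum over all dimensions is asymptotic to the number of primes up to $N$. As a consequence, taking a best primitive direction and an exact line search minimizes any convex function in at most $\log^* R+O(1)$ moves, in every dimension. This worst-case bound is sharp up to the additive constant.

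**Keywords** Integer optimization · Primitive directions · Visible lattice points · Flatness · Jacobsthal's function

**Mathematics Subject Classification** 90C10 · 90C56 · 11H06 · 52C07

## 1 Introduction

In this paper, we study what local optimality along *primitive directions*, that is, integer vectors whose entries have no common factor, says about the rest of the feasible set. We consider problems of the form

$$\min\ \varphi(z)\quad \text{s.t.}\quad z\in\mathcal Z, \tag{1}$$

where $\mathcal Z$ is the set of integer points of a bounded convex subset of $\mathbb R^n$, for instance a box.

Liuzzi, Lucidi and Rinaldi [11] proposed primitive directions for black-box problems with integer variables. Cristofari, Di Pillo, Liuzzi and Lucidi [3] use them in MIX-ALM, an augmented Lagrangian method for minimizing $f(x,z)$ subject to $h(x,z)=0$ and bounds. Their Theorem 3.2 yields limit points $(x^*,z^*)$ at which no primitive step improves, depending on the case, either $f(x^*,\cdot)$ among feasible points or the violation $\|h(x^*,\cdot)\|^2$.

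Many points can still be better than $z^*$, because no point of $z^*+2\mathbb Z^n$ is a primitive step away. That set is scattered, however, and the usual concern about a local method is that it misses a whole basin. We therefore ask: *how many integer points can a convex set contain, if none of them is a primitive step away from $z^*$?* The segment $\{z^*+2d,\dots,z^*+Nd\}$ is an obvious large example. We show that segments pointing at $z^*$ are the only large examples.

Particular shapes have long been studied in number theory. The closest result is due to Erdős [4]. It implies that an axis-parallel square in $[1,N]^2$ with no primitive point has $O((\log N/\log\log N)^2)$ integer points, and that the order $\log N/\log\log N$ is attained. Chalk and Erdős [2] and Moshchevitin [13] applied such arguments to Diophantine approximation. Invisible patterns are constructed in [5, 6]. For a segment, the question is Jacobsthal's problem, on which Iwaniec's bound [7] has recently been improved in the preprint [14]. We know of no earlier bound for arbitrary convex sets that is uniform in the dimension.

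On the optimization side, Larson, Leyffer, Palkar and Wild [9] note that, for convex objectives, checking all primitive directions certifies global optimality. That observation does not bound the number of moves.

We prove the following results, in which all constants are independent of $n$.

1. Unless they lie on a line through $z^*$, the integer points of an overlooked convex region number at most $(\log|\mathcal Z|)^{2+o(1)}$ (Theorem 3.1). If the result of [14] is used, the bound becomes $O((\log|\mathcal Z|/\log\log|\mathcal Z|)^2)$. This is the order of Erdős's bound for planar squares, now for all shapes and dimensions.
2. With the same exception, in a box of side $N$ they number at most $(1+o(1))\pi(N)$. The value $\pi(N)$ is attained when $n\ge\pi(N)$ (Theorem 3.2 and Example 5.1).
3. If $\varphi$ is convex, a best primitive direction followed by an exact line search solves Problem (1) in at most $\log^*|\mathcal Z|+O(1)$ moves. This is sharp in the worst case for every $n\ge2$ (Theorem 4.1 and Example 5.2).

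The remainder of this section fixes notation and definitions. Section 2 describes the search method. Section 3 bounds the size of overlooked convex sets, and Section 4 derives the consequences for optimization. Section 5 gives the lower bounds, and Section 6 concludes.

### 1.1 Notation

We write $\operatorname{conv}(S)$ for the convex hull of $S$, $\|\cdot\|$ for the Euclidean norm and $e_i$ for the $i$th unit vector. The letter $p$ always denotes a prime, and $\pi(N)$ counts the primes up to $N$. Logarithms are natural, and $\log^* t$ is the number of times the logarithm must be applied to $t$ to obtain a value at most $1$. All constants, including those in $O(\cdot)$, are absolute.

### 1.2 Definitions

The first definition follows [3].

**Definition 1.1** *(Neighbors and local minimum points)* A vector $d\in\mathbb Z^n$ is *primitive* if its entries have greatest common divisor $1$. For $z\in\mathcal Z$, let $D(z)$ be the set of primitive $d$ with $z+d\in\mathcal Z$. The points $z+d$, $d\in D(z)$, are the *neighbors* of $z$. We call $z$ a *local minimum point* if no neighbor has a smaller value of $\varphi$.

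**Definition 1.2** *(Hidden sets)* A finite set $S\subset\mathbb Z^n$ is *lattice-convex* if $S=\operatorname{conv}(S)\cap\mathbb Z^n$. A lattice-convex set is *hidden* if it contains no primitive vector, and *radial* if it lies on a line through the origin. We put

$$\hat S:=\operatorname{conv}(S\cup\{0\})\cap\mathbb Z^n .$$

Note that a hidden, non-radial set does not contain the origin. Otherwise, it would contain the first integer point on the segment from the origin to another of its points, and that point is primitive.

**Definition 1.3** *(Jacobsthal's function)* $J(k)$ is the least integer such that, for every positive integer $M$ with at most $k$ distinct prime factors, any $J(k)$ consecutive integers include one coprime to $M$.

## 2 The Best Primitive Direction Method (BPD)

The method we analyze is reported in Algorithm 1. Each iteration first selects a direction leading to a best neighbor, with ties broken arbitrarily, and then minimizes along it. An iteration that does not stop is called a *move*.

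> **Algorithm 1** Best Primitive Direction method (BPD)
>
> **Given** $z^0\in\mathcal Z$. **For** $j=0,1,\dots$
>
> - *Stopping test.* If $z^j$ is a local minimum point, stop.
> - *Choice of the direction.* Let $d^j$ minimize $\varphi(z^j+d)$ over $d\in D(z^j)$.
> - *Choice of the stepsize.* Let $\alpha^j$ be the smallest positive integer minimizing $\varphi(z^j+\alpha d^j)$ subject to $z^j+\alpha d^j\in\mathcal Z$. Set $z^{j+1}=z^j+\alpha^jd^j$.

**Remark 2.1** BPD differs from the integer phase of MIX-ALM, which accepts any direction giving a sufficient decrease of a merit function that changes between iterations. Our bound on the number of moves concerns BPD only. It does not count function evaluations, since a move may inspect the whole neighborhood.

## 3 Bounds on Hidden Sets

Iwaniec [7] proved that

$$J(k)=O(k^2\log^2k). \tag{2}$$

The preprint [14] improves this to $J(k)=O(k^2/(\log\log 3k)^2)$. We state our main theorem in terms of $J$, so that either bound can be inserted. The proofs in this paper use only (2).

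**Theorem 3.1** *There is an absolute constant $C$ with the following property. Let $S\subset\mathbb Z^n$ be hidden and non-radial, let $R\ge|\hat S|$, and let $k\ge3$ be the least integer with $k!\ge R$. Then*

$$|S|\le\beta(R):=C\,\bigl(k^2+J(k)\log\log k\bigr). \tag{3}$$

Since $k\sim\log R/\log\log R$, estimate (2) gives $\beta(R)=O(\log^2R\,\log\log\log R)$ for large $R$. In particular, $\beta(R)=O(\log^3R)$ for $R\ge2$. The bound of [14] gives $\beta(R)=O((\log R/\log\log R)^2)$.

Until the end of the proof, $S$, $R$ and $k$ are as in the theorem. We write

$$m:=|S|,\qquad S_p:=S\cap p\mathbb Z^n .$$

The sets $S_p$ cover $S$. We first bound the size of each of them, and then the number of nonempty ones.

**Lemma 3.1** *(a) A line through the origin contains at most two points of $S$. (b) Every line contains fewer than $J(k)$ points of $S$.*

*Proof* Let the line contain $L\ge2$ points of $S$. They have the form $u,u+w,\dots,u+(L-1)w$ with $w$ primitive. If the line passes through the origin, let $v$ be a point of $S$ outside it. Otherwise, let $v=u$. Complete $w$ to a basis $w,w'$ of the integer points in the plane spanned by $w$ and $v$, so that $v=aw+Mw'$ with $M\ge1$. A point $iw+jw'$ is primitive exactly when $\gcd(i,j)=1$.

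(a) Since $v$ is not primitive, $M\ge2$. If $L\ge3$, the triangle with vertices $u,u+2w,v$ meets the line $w'+\mathbb Rw$ in a segment of length $2(1-1/M)\ge1$, measured in units of $w$. This segment contains an integer point. That point is primitive and belongs to $S$, a contradiction.

(b) Since $J(k)>2$, we may assume that the line avoids the origin. In the chosen coordinates, the triangle with vertices $0,u,u+w$ has area $M/2$. Its integer points lie in $\hat S$, so Pick's formula gives $M<2R<(k+1)!$. Hence $M$ has fewer than $k$ distinct prime factors. None of $a,\dots,a+L-1$ is coprime to $M$, so $L<J(k)$. □

Part (b) of the next lemma is a planar sumset estimate of the kind proved by Matolcsi and Ruzsa [12].

**Lemma 3.2** *(a) If $|S_p|\ge2$ and $S_p$ lies on a line, then $p<J(k)$ and $|S_p|\le1+J(k)/p$. (b) If $S_p$ does not lie on a line, then*

$$|S_p|\le 2+\frac{2m}{p(p+1)} .$$

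*Proof* (a) If $w$ is primitive and $u+iw,u+jw\in p\mathbb Z^n$, then $p$ divides $i-j$. The claim now follows from Lemma 3.1(b).

(b) The average of any $p$ points of $S_p$, with repetitions allowed, belongs to $S$. Take a linear map to $\mathbb R^2$ that is injective on $S_p$ and does not map it into a line. Triangulate the convex hull of the image, using all $\nu=|S_p|$ points as vertices. By Euler's formula, there are at least $2\nu-3$ edges and $\nu-2$ triangles. The images of the averages include $p-1$ points inside each edge and $\binom{p-1}2$ points inside each triangle. Therefore

$$m\ge(\nu-2)\Bigl(1+2(p-1)+\binom{p-1}{2}\Bigr)=(\nu-2)\,\frac{p(p+1)}2 .\qquad\square$$

To count the primes, we need a direction in which $S$ is thin. The flatness bounds in [1, 8] would cost additional factors in (3), so we use a mean-square version. The idea of applying the first Dirichlet eigenfunction to such covering questions goes back to Yudin [17].

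**Lemma 3.3** *Let $x_1,\dots,x_s$ affinely span $\mathbb R^r$ and have mean $c$. If their convex hull contains no integer point, there is a nonzero $y\in\mathbb Z^r$ with*

$$\frac1s\sum_{i=1}^s\bigl(y^T(x_i-c)\bigr)^2\le s^2 .$$

*Proof* Let $A$ be the $r\times s$ matrix with columns $(x_i-c)/(2s)$. It has rank $r$. If $\delta\in[-1,1]^s$ has mean entry $\bar\delta$, then

$$c+A\delta=\sum_{i=1}^s\frac1s\Bigl(1+\frac{\delta_i-\bar\delta}2\Bigr)x_i$$

is a convex combination of the $x_i$.

Let $\Gamma^*\subset\mathbb R^s$ be the full-rank lattice generated by $A^T\mathbb Z^r$ and by $s$ times an orthonormal basis of $\ker A$. Its dual lattice $\Gamma$ satisfies $A\Gamma\subseteq\mathbb Z^r$. Choose $u$ with $Au=c$. Then the cube $u+[-1,1]^s$ contains no point of $\Gamma$.

Let $\psi(\delta)=\prod_i\cos(\pi\delta_i)$ on $[-\frac12,\frac12]^s$ and $\psi=0$ elsewhere. Then $\int\|\nabla\psi\|^2=\pi^2s\int\psi^2$. Define

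$$\Phi:=\Bigl(\sum_{\gamma\in\Gamma}\psi(\cdot-\gamma)^2\Bigr)^{1/2},\qquad G:=\Phi-\Phi(\cdot-u).$$

The function $\Phi$ is $\Gamma$-periodic and Lipschitz, and $\|\nabla\Phi\|^2\le\sum_\gamma\|\nabla\psi(\cdot-\gamma)\|^2$ almost everywhere. The two terms of $G$ have disjoint supports, because the cube above misses $\Gamma$. Integrating $G$ over $\mathbb R^s/\Gamma$ and $\psi$ over $\mathbb R^s$, we obtain

$$\int G=0,\qquad \int G^2=2\int\psi^2,\qquad \int\|\nabla G\|^2\le2\pi^2s\int\psi^2 .$$

By Parseval's identity, some nonzero $\xi\in\Gamma^*$ satisfies $4\pi^2\|\xi\|^2\le\pi^2s$. Since $\|\xi\|<s$, its component in $\ker A$ vanishes, so $\xi=A^Ty$ for some nonzero $y\in\mathbb Z^r$. The inequality $\|A^Ty\|^2\le s/4$ is the claim. □

We also use the uniform convergence theorem of Vapnik and Chervonenkis [16]. Half-spaces of $\mathbb R^r$ have VC-dimension $r+1$, so it gives the following statement.

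**(VC)** *There is an absolute integer $c_0\ge2$ with the following property. From any finite family of points in $\mathbb R^r$ one can select $c_0r$ points, with repetitions allowed, so that the proportions of the family and of the selection in any open half-space differ by at most $1/8$.*

The next proposition removes the dependence on the dimension. Its proof shows that at least half of the large primes divide the members of one short interval of nonzero integers.

**Proposition 3.1** *Let $k$ be sufficiently large and $m\le k^{5/2}$. Then the number $t$ of primes $p>k^2$ with $S_p\neq\emptyset$ is $O(k^2+k\sqrt m)$.*

*Proof* Assume $t>0$, and choose $v_p\in S_p$ for each of these primes. The same point may be chosen for several primes. Let $V$ be the linear span of the $v_p$, and let $r=\dim V$.

*Step 1: dimension and determinants.* Let $v_{p_1},\dots,v_{p_j}$ be linearly independent, and put $w_i=v_{p_i}/p_i$. Let $I$ be the index of the lattice generated by the $w_i$ in the lattice of all integer points of their span. The half-open parallelepiped

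$$\Bigl\{\sum_{i=1}^j\lambda_iw_i:\ 0\le \lambda_i<\lfloor p_i/j\rfloor\Bigr\}$$

lies in $\operatorname{conv}(S\cup\{0\})$. Counting its integer points gives

$$I\prod_{i=1}^j\lfloor p_i/j\rfloor\le R\le k^k. \tag{4}$$

For $j=2k$, the left side would be at least $\lfloor k/2\rfloor^{2k}>k^k$. Hence $r<2k$.

From now on, we identify $V\cap\mathbb Z^n$ with $\mathbb Z^r$. We still have $v_p\in p\mathbb Z^r$. Using (4) with $j=r$ and $\lfloor p_i/r\rfloor\ge p_i/(2r)$, we get, for any $r$ of the chosen points,

$$|\det(v_{p_1},\dots,v_{p_r})|\le(2r)^rk^k\le k^{5k}. \tag{5}$$

*Step 2: degenerate cases.* If $r=1$, Lemma 3.1(a) and (5) show that the primes divide one of at most two nonzero integers of absolute value at most $k^{5k}$. Thus $t\le5k$.

Suppose that all $v_p$ lie on an affine hyperplane $y^Tx=a$ of $\mathbb R^r$, where we may take $y$ primitive. Then $a\ne0$, since the points span $\mathbb R^r$. Completing $y^T$ to a unimodular matrix shows that $a$ divides every determinant in (5), so $|a|\le k^{5k}$. All $t$ primes divide $a$, and again $t\le5k$.

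*Step 3: a thin direction.* We may now assume that $r\ge2$ and that the $v_p$ affinely span $\mathbb R^r$. Apply (VC) to the family $(v_p)_p$, and append $r+1$ affinely independent members of the family to the selection. This gives points $x_1,\dots,x_s$ with $s\le2c_0r$.

Let $q=\lfloor m^{1/r}\rfloor+1$. Since $q^r>m$, some coset $u+q\mathbb Z^r$ of $\mathbb Z^r$ misses $S$. By lattice-convexity, it also misses the convex hull of the $x_i$. Lemma 3.3, applied to the points $(x_i-u)/q$, gives a nonzero $y\in\mathbb Z^r$ and a real number $a$ with

$$\frac1s\sum_{i=1}^s(y^Tx_i-a)^2\le W^2,\qquad W:=qs\le4c_0\,r\,m^{1/r}. \tag{6}$$

The function $r\mapsto rm^{1/r}$ is convex. Evaluating it at $2$ and $2k$, and using $m\le k^{5/2}$, we find

$$W=O(\sqrt m+k)=O(k^{5/4}),\qquad \max_i|y^Tx_i-a|\le\sqrt s\,W=O(k^{7/4}). \tag{7}$$

By (6), at most $s/9<c_0r/4$ indices satisfy $|y^Tx_i-a|>3W$. Applying (VC) to the two half-spaces defined by this inequality, we conclude that at least $t/2$ of the primes satisfy

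$$y^Tv_p\in[a-3W,\ a+3W]. \tag{8}$$

*Step 4: location of the interval.* Some $y^Tx_i$ is nonzero, and it is a multiple of a prime larger than $k^2$. By (7), $|a|\ge k^2-O(k^{7/4})>3W$. So the interval in (8) does not contain $0$.

Next, write $0=\sum_i\lambda_ix_i$ with $\sum_i\lambda_i=1$, using only the $r+1$ appended points. By Cramer's rule, each $\lambda_i$ is a determinant of the form (5) divided by a nonzero integer. Therefore

$$|a|=\Bigl|\sum_i\lambda_i(a-y^Tx_i)\Bigr|\le(r+1)\,k^{5k}\sqrt s\,W,$$

and $|a|+3W\le k^{6k}$ for large $k$.

The interval in (8) thus contains at most $6W+1$ integers, each with at most $3k$ prime factors larger than $k^2$. Since $p$ divides $y^Tv_p$, we get $t/2\le3k(6W+1)$. The claim follows from (7). □

*Proof of Theorem 3.1* Since $m\le k!$, we may assume that $k$ is large. Suppose first that $m\le k^{5/2}$. At most $k^2+t$ of the sets $S_p$ are nonempty. Moreover,

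$$\sum_p\frac2{p(p+1)}\le\sum_{j\ge2}\frac2{j(j+1)}-\frac2{4\cdot5}=\frac9{10}.$$

Since the sets $S_p$ cover $S$, Lemma 3.2 gives

$$m\le2(k^2+t)+\frac9{10}\,m+J(k)\sum_{p<J(k)}\frac1p .$$

By Mertens' estimate and (2), the last sum is $O(\log\log k)$. Proposition 3.1 now yields $m=O(k^2+k\sqrt m+J(k)\log\log k)$, which implies (3).

If $m>k^{5/2}$, repeatedly delete a vertex of the convex hull until $\lfloor k^{5/2}\rfloor$ points remain. The remaining set $S'$ is hidden, and $|\hat S'|\le R$. It is non-radial by Lemma 3.1(a). So $S'$ satisfies (3), which is impossible for large $k$ because of (2). □

For a box, the bound (3) grows with the dimension through $R$. The next theorem shows where the true growth stops. It uses Freiman's lemma [15, Lemma 5.13]: a finite set $X$ of affine dimension $e$ satisfies $|X+X|\ge(e+1)|X|-e(e+1)/2$. Since $|X|\ge e+1$, this gives $|X+X|\ge e|X|/2$.

**Theorem 3.2** *Let $N\ge2$, and let $S\subset[-N,N]^n$ be hidden and non-radial. Then, uniformly in $n$,*

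$$|S|\le\bigl(1+O(1/\log N)\bigr)\,\pi(N).$$

*Proof* Put $m=|S|$ and $g=\lceil30\log N\rceil$, so that $8/g<1/2$. Since $0\notin S$, only primes $p\le N$ have $S_p\ne\emptyset$. We group them by the affine dimension $e$ of $S_p$.

The primes with $e=0$ cover at most $\pi(N)$ points.

If $1\le e<g^2$, the linear span $V$ of $S_p$ has dimension at most $g^2$. It therefore contains at most $(2N+1)^{g^2}$ integer points of $[-N,N]^n$. Theorem 3.1, or Lemma 3.1(a) if $S\cap V$ is radial, gives $|S\cap V|=O(\log^9N)$. Also $p<|S\cap V|$, because a segment joining two points of $S_p$ contains at least $p+1$ integer points. So these primes cover $O(\log^{18}N)$ points in total.

If $e\ge g^2$, fix $v_0\in S_p$. The points $(v+v'+(p-2)v_0)/p$ with $v,v'\in S_p$ belong to $S$, so Freiman's lemma gives $|S_p|\le2m/g^2$. Since $|S_p|\ge3$, Lemma 3.2(b) also gives $|S_p|\le6m/(p(p+1))$. Using the first bound for $p\le g$ and the second for $p>g$, we see that these primes cover at most $8m/g$ points.

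Hence $(1-8/g)\,m\le\pi(N)+O(\log^{18}N)$, and the claim follows. □

## 4 Convergence Results

We first state what Section 3 says about local minimum points of arbitrary functions.

**Corollary 4.1** *Let $z^*$ be a local minimum point of $\varphi:\mathcal Z\to\mathbb R\cup\{+\infty\}$. Let $B\subseteq\mathcal Z$ be a lattice-convex set on which $\varphi<\varphi(z^*)$, and suppose that $B$ does not lie on a line through $z^*$. Then $|B|\le\beta(|\mathcal Z|)$. If $\mathcal Z$ lies in a box of side $N\ge2$, then also $|B|\le(1+O(1/\log N))\pi(N)$.*

*Proof* The set $S=B-z^*$ is hidden and non-radial, and $\hat S\subseteq\mathcal Z-z^*$. Apply Theorems 3.1 and 3.2. □

**Remark 4.1** The corollary applies to the limit points of MIX-ALM described in [3, Theorem 3.2], with $x^*$ held fixed. In case (a) of that theorem, take $\varphi=f(x^*,\cdot)$ at feasible points and $\varphi=+\infty$ elsewhere. In case (b), take $\varphi=\|h(x^*,\cdot)\|^2$.

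For a convex objective, Theorem 3.1 can be applied at each iteration, with $R$ determined by the number of points that are better than the current one.

**Theorem 4.1** *Let $\varphi$ be real-valued and convex on $\operatorname{conv}(\mathcal Z)$. There is an absolute constant $C'$ such that, from any starting point, the following hold.*

*(a) BPD stops at a global minimum point after at most $\log^*|\mathcal Z|+C'$ moves.*

*(b) If $\mathcal Z$ lies in a box of side $N$, it makes at most $\log^*N+C'$ moves, whatever the dimension.*

*(c) If the line search is replaced by $\alpha^j=1$, all moves after the first $\log^*|\mathcal Z|+C'$ use the same direction.*

*Proof* If $\varphi(w)<\varphi(z)$, then, by convexity, the first integer point after $z$ on the segment to $w$ is a better neighbor of $z$. So the method stops only at global minimum points.

Let $\rho(z)$ be the number of points of $\mathcal Z$ with value smaller than $\varphi(z)$. Consider a move from $z=z^j$, and put

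$$y:=z+d^j,\qquad B:=\{w\in\mathcal Z:\varphi(w)<\varphi(y)\}.$$

The set $B$ is lattice-convex and contains no neighbor of $z$, so $B-z$ is hidden. Call the move *regular* if $B-z$ is non-radial.

Every integer point of $\operatorname{conv}(B\cup\{z\})$ other than $z$ has value smaller than $\varphi(z)$. For a regular move, Theorem 3.1 therefore gives

$$\rho(z^{j+1})\le|B|\le\beta\bigl(\rho(z^j)+1\bigr)=O\bigl(\log^3(\rho(z^j)+1)\bigr). \tag{9}$$

Set $u_j=\rho(z^j)^{1/4}$. By (9), $u_{j+1}\le\log u_j$ whenever $u_j$ exceeds an absolute constant. In addition, $\rho$ decreases strictly at every move. So the initial run of regular moves has length at most $\log^*|\mathcal Z|+O(1)$. In a box of side $N$, Theorem 3.2 gives $\rho(z^1)=O(N)$ after one regular move, so this run has length at most $\log^*N+O(1)$.

Now consider the first move that is not regular. If $B$ is empty, then $y$ is optimal. Otherwise $B$ lies on a line $\ell$ through $z$, and there are two cases.

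Suppose that $y\in\ell$. By convexity, $z$ cannot lie between $y$ and a point of $B$. Thus $B$ lies on the ray from $z$ through $y$, and the line search returns a global minimum point. With unit steps, all iterates after $y$ lie in $B$, so all later steps equal $\pm d^j$. They cannot change sign, because $\varphi$ decreases strictly.

Suppose that $y\notin\ell$. The ray from $z$ through $y$ misses $B$, so $z^{j+1}=y$. Let $w\in B$. An integer point strictly between $y$ and $w$ would belong to $B$ by convexity, and this would force $y\in\ell$. So every point of $B$ is a neighbor of $y$, and the next move reaches a global minimum point. □

**Remark 4.2** In the mixed-integer problem of [3], let $f$ be jointly convex and $h$ affine, and let $X$ be the box of the continuous variables. Then $\varphi(z)=\min\{f(x,z):h(x,z)=0,\ x\in X\}$ is convex on its convex domain. So Theorem 4.1 applies when the continuous problem is solved at each trial point. Only integer values of $z$ are ever used.

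Our last result shows that, for a linear objective, a best primitive direction can be found without enumerating the neighborhood.

**Proposition 4.1** *Let $P\subseteq[-N,N]^n$ be a rational polytope, with $N$ a positive integer, and let $c\in\mathbb Z^n$. One can minimize $c^Td$ over the primitive vectors of $P$, or show that there are none, in polynomial time with at most $\beta((2N+1)^n)+2n+1$ calls to an oracle for integer linear programs in $n$ variables. In particular, by [10], the problem is solvable in polynomial time for fixed $n$.*

*Proof* Let $b=2N+1$, and replace $c$ by $b^nc+(1,b,\dots,b^{n-1})^T$. This breaks all ties among the integer points of $P$ and preserves strict comparisons. List these points in increasing order of value, with one call per point, until a primitive point appears or the list ends. Every initial part of the list is lattice-convex. By Theorem 3.1, at most $\beta(b^n)+1$ calls are needed, unless the first three points are non-primitive and lie on a line $\mathbb Rw$, with $w$ primitive.

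In that case, stop listing and assume without loss of generality that $w_1\ne0$. Find the best integer point $v$ of $P$ outside $\mathbb Rw$, if there is one. This takes $2(n-1)$ calls, each adding one constraint $\pm(w_1d_i-w_id_1)\ge1$. If neither $w$ nor $-w$ precedes $v$ in the list, then $v$ is primitive, since otherwise the part of the list ending at $v$ would contradict Lemma 3.1(a). So the best of $v,w,-w$ that lies in $P$ is optimal. If there is no such point, $P$ contains no primitive vector. □

## 5 Examples

In this section, we show that Theorems 3.2 and 4.1 are sharp.

**Example 5.1** Let $N\ge3$ and $n\ge\pi(N)$. Let $p_1,p_2,\dots$ be the primes up to $N$, and put $S=\{p_ie_i:i\le\pi(N)\}\subset[0,N]^n$. An integer point $z$ of $\operatorname{conv}(S)$ satisfies $z\ge0$ and $\sum_iz_i/p_i=1$. Clearing denominators shows that $p_i$ divides $z_i$ for every $i$, so $z\in S$. Thus $S$ is a hidden, non-radial set with exactly $\pi(N)$ points.

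**Example 5.2** Let $n\ge2$, $\mathcal Z=[-N,N]^n\cap\mathbb Z^n$ and

$$\varphi(z)=z_1^2+z_2^2+3N^2\sum_{i\ge3}z_i^2 .$$

We show that BPD makes at least $\log^*N-O(1)$ moves from a suitable starting point. For fixed $n$ and large $N$, this is $\log^*|\mathcal Z|-O(1)$. Points outside the plane of the first two coordinates are worse than all points in it, so we work in $\mathbb Z^2$. The construction iterates the Chinese remainder argument of [4, 6].

Let $y\in\mathbb Z^2$ have sufficiently large norm $b$. There are at most $9b^2$ integer points $w\ne y$ with $\|w\|\le b$. Assign distinct primes $p_w\in(2b,b^3]$ to them, and let $Q$ be the product of these primes. Choose an integer point $a\in[1,Q]^2$ with

$$a\equiv w-y\pmod{p_w}\quad\text{for all }w .$$

Since $0<\|w-y\|<p_w$, no prime factor of $Q$ divides both $a_1$ and $a_2$. Put $u_2=a_2+Q$ and $u_1=a_1+\sigma Q$, where $\sigma$ is the product of the primes that divide $u_2$ but not $a_1$. Every prime factor of $u_2$ divides exactly one of $a_1$ and $\sigma Q$. Hence $u$ is primitive.

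Let $z=y+u$. Then $z-y$ is primitive, whereas $z-w\in p_w\mathbb Z^2$ for every $w$. Since $\|u\|>Q>2b$, all integer points other than $y$ on the line through $z$ and $y$ have norm larger than $b$. So BPD moves from $z$ to $y$ whenever both are feasible. Moreover, $Q\le b^{27b^2}$, and so

$$b<\|z\|\le b+5Q^2\le\exp(b^3).$$

Iterating from a fixed point $y^0$ gives points $y^0,y^1,\dots$ whose norms $b_j$ increase and satisfy $b_{j+1}^4\le\exp(b_j^4)$. Hence $\log^*b_j\le j+O(1)$. For large $N$, let $j$ be the largest index with $b_j\le N$. Then $j\ge\log^*N-O(1)$, and BPD started at $y^j$ visits $y^{j-1},\dots,y^0$.

## 6 Conclusions

In this paper, we have shown that a local minimum point along primitive directions can overlook only polylogarithmically many points of any convex region of better points, apart from segments pointing at it. The constants do not depend on the dimension. For convex objectives, this determines the worst-case number of moves of BPD up to an additive constant.

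We have not determined the true exponent of $\log R$ in Theorem 3.1. The squares constructed by Erdős show that it is at least $1$, and our theorem shows that it is at most $2$. Any exponent below $2$ would improve the bounds known to us even for squares and segments in the plane.
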